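# A SHORT PROOF OF THE STRONG CONVERGENCE OF A MODIFIED MANN ALGORITHM FOR MULTIVALUED QUASI-NONEXPANSIVE MAPPINGS AND INVERSE STRONGLY MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sow proved that, under control conditions on its parameters, a modified Mann algorithm on a closed convex cone of a Hilbert space converges strongly to the least-norm common solution of a variational inequality and a fixed point problem. The operator of the variational inequality is inverse strongly monotone, and a common solution is assumed to exist. The multivalued mapping $T$ is quasi-nonexpansive and single-valued at the common solutions, and $I-T$ is demiclosed at the origin. We give a short, self-contained proof of this theorem, valid on any closed convex set containing the origin. It rests on one estimate and needs no preliminary bound on the iterates, no division into cases and no auxiliary lemma on real sequences.

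**Keywords.** Modified Mann algorithm; Multivalued quasi-nonexpansive mapping; Variational inequality; Least-norm solution.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $P_K$ be the metric projection onto $K$. Given $\alpha>0$, we call $A:K\to H$ *$\alpha$-inverse strongly monotone* when
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in K.$$
Such an operator is monotone and, by the Cauchy–Schwarz inequality, Lipschitz continuous. The solution set of its variational inequality is
$$VI(K,A)=\{w\in K:\ \langle Aw,u-w\rangle\ge0\ \text{ for all }u\in K\}.$$

Write $CB(K)$ for the family of nonempty closed bounded subsets of $K$, and $d_H$ for the Hausdorff metric. For $T:K\to CB(K)$, put $F(T)=\{p\in K:p\in Tp\}$. The mapping $T$ is *quasi-nonexpansive* when $d_H(Tx,Tp)\le\|x-p\|$ for all $x\in K$ and $p\in F(T)$. We say that $I-T$ is *demiclosed at the origin* when $u_k\in K$, $u_k\rightharpoonup w$ and $d(u_k,Tu_k)\to0$ together imply $w\in Tw$.

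To approximate a point of $F(T)\cap VI(K,A)$, Sow [11] combined a projection step with a modification of Mann's method [7]:
$$\begin{cases}x_0\in K,\\ z_n=P_K(x_n-\theta_nAx_n),\\ y_n=\beta_nz_n+(1-\beta_n)v_n,\quad v_n\in Tz_n,\\ x_{n+1}=\alpha_n\lambda_nx_n+(1-\alpha_n)y_n.\end{cases}\tag{1.1}$$
The main result of that paper is the following.

**Theorem 1.1** (Sow [11, Theorem 3.1]). *Let $K$ be a nonempty closed convex cone in $H$, let $A:K\to H$ be $\alpha$-inverse strongly monotone, and let $T:K\to CB(K)$ be quasi-nonexpansive with $I-T$ demiclosed at the origin. Suppose that $G:=F(T)\cap VI(K,A)\ne\emptyset$ and that $Tp=\{p\}$ for $p\in G$. Let $\alpha_n,\beta_n,\lambda_n\in(0,1)$ and $\theta_n\in[a,b]\subset(0,\min\{1,2\alpha\})$ satisfy*
$$\alpha_n\to0,\qquad\liminf_{n\to\infty}\beta_n(1-\beta_n)>0,\qquad\lambda_n\to1,\qquad\sum_{n=0}^\infty(1-\lambda_n)\alpha_n=\infty.$$
*Then the sequences $\{x_n\}$ and $\{z_n\}$ in (1.1) converge strongly to $P_G(0)$, the point of $G$ of least norm.*

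The proof in [11] first bounds the iterates and then separates two cases by means of Maingé's lemma [6]. It shows by successive estimates that three residuals vanish, identifies weak limits through Rockafellar's maximality theorem [9], and concludes with Xu's lemma [12].

A shorter route is to view (1.1) as a Halpern iteration with anchor $0$ and to adapt the theory of strongly quasi-nonexpansive sequences of mappings, for which see Aoyama, Kimura and Kohsaka [1]. The shortest argument of this kind known to us, and the closest to ours, is that of Khatibzadeh and Mohebbi [5, Theorem 2.3]. It also begins by bounding the iterates. It then hands the case analysis to a subsequence criterion of Saejung and Yotkaew [10], related to a lemma of He and Yang [4]. To use it for (1.1), one must also verify strong quasi-nonexpansiveness and demiclosedness for the composite steps.

**Question.** Can Theorem 1.1 be proved directly, with neither a case analysis nor a criterion that contains one?

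We show that it can. The point $x_{n+1}$ is a convex combination of $0,x_n,z_n,v_n$, and we expand squared distances about $x_{n+1}$ itself. For a point $q\in G$ of least norm, this gives
$$\|x_{n+1}-q\|^2\le(1-t_n)\|x_n-q\|^2+t_n(\|q\|^2-e_n),\qquad e_n=\|x_{n+1}\|^2+\frac{r_n}{t_n},$$
where $t_n=(1-\lambda_n)\alpha_n$ and $r_n\ge0$ collects all the residuals. An upper bound on $e_n$ along a subsequence both bounds that subsequence and forces its residuals to zero. A bound below $\|q\|^2$ would therefore produce a point of $G$ of smaller norm than $q$. Hence $\liminf e_n\ge\|q\|^2$, and convergence follows.

The individual ingredients are known. The facts in Section 2 are classical. Comparing squared distances to the anchor by lower semicontinuity appears in [5]. Dividing a residual by the weight of the anchor appears, for example, in Colao and Foglia [3, (3.4)], where it is combined with Maingé's lemma. We also recall such quotients being inserted directly into Xu's lemma, after a boundedness step, in work on split feasibility problems. The last lines of our proof are the usual argument for Xu's lemma. Our contribution is the arrangement in which the single quantity $e_n$ replaces the boundedness step, the separate residual estimates and the case analysis.

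## 2. Preliminaries

We use the following basic facts. Bounded sequences in $H$ have weakly convergent subsequences, closed convex sets are weakly closed, the norm is weakly lower semicontinuous, and
$$\langle x-P_Kx,\,P_Kx-u\rangle\ge0,\qquad x\in H,\ u\in K.\tag{2.1}$$
If $x=\sum_i\omega_iu_i$ is a finite convex combination and $q\in H$, then
$$\|x-q\|^2=\sum_i\omega_i\big(\|u_i-q\|^2-\|u_i-x\|^2\big).\tag{2.2}$$
To see this, expand $\|(u_i-x)+(x-q)\|^2$ and note that $\sum_i\omega_i(u_i-x)=0$.

In both lemmas below, $A:K\to H$ is $\alpha$-inverse strongly monotone.

**Lemma 2.1** (Minty [8]). *A point $w\in K$ lies in $VI(K,A)$ if and only if $\langle Au,w-u\rangle\le0$ for all $u\in K$.*

*Proof.* If $w\in VI(K,A)$, monotonicity gives $\langle Au,w-u\rangle\le\langle Aw,w-u\rangle\le0$. Conversely, take $u=w+s(y-w)$ with $y\in K$ and $0<s<1$. Then $\langle Au,y-w\rangle\ge0$, and letting $s\to0$ gives $\langle Aw,y-w\rangle\ge0$. □

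**Lemma 2.2.** *If $x,u\in K$, $\theta>0$ and $z=P_K(x-\theta Ax)$, then*
$$\langle Au,z-u\rangle\le\frac1\theta\langle x-z,z-u\rangle+\frac1{4\alpha}\|x-z\|^2.\tag{2.3}$$

*Proof.* By (2.1), $\langle Ax,z-u\rangle\le\theta^{-1}\langle x-z,z-u\rangle$. With $h=Ax-Au$, add to this the inequality
$$-\langle h,z-u\rangle=\langle h,x-z\rangle-\langle h,x-u\rangle\le\|h\|\|x-z\|-\alpha\|h\|^2\le\frac1{4\alpha}\|x-z\|^2.\qquad\square$$

## 3. Main Results

We prove Theorem 1.1 under slightly weaker hypotheses, which require no extra work.

**Theorem 3.1.** *Let $K$ be a closed convex subset of a real Hilbert space $H$ with $0\in K$. Let $A:K\to H$ be $\alpha$-inverse strongly monotone, and let $T:K\to CB(K)$ be quasi-nonexpansive with $I-T$ demiclosed at the origin. Suppose that $G:=F(T)\cap VI(K,A)\neq\emptyset$ and that $Tp=\{p\}$ for $p\in G$. Let $\alpha_n,\beta_n,\lambda_n\in(0,1)$, put $t_n=(1-\lambda_n)\alpha_n$, and assume that*

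*(i) $\limsup_{n\to\infty}\alpha_n<1$;*

*(ii) $\liminf_{n\to\infty}\beta_n(1-\beta_n)>0$ and $\theta_n\in[a,b]\subset(0,2\alpha)$;*

*(iii) $t_n\to0$ and $\sum_{n=0}^\infty t_n=\infty$.*

*Then $G$ has a unique point $P_G(0)$ of least norm, and the sequences $\{x_n\}$ and $\{z_n\}$ in (1.1) converge strongly to it.*

*Proof.* The set $G$ is weakly sequentially closed, by demiclosedness and Lemma 2.1. So a weak cluster point $q$ of a norm-minimizing sequence in $G$ is a point of $G$ of least norm. We show that $x_n\to q$, which also proves that $q$ is unique.

**The estimate.** We have the convex combination
$$x_{n+1}=t_n\cdot0+\alpha_n\lambda_n\,x_n+(1-\alpha_n)\beta_n\,z_n+(1-\alpha_n)(1-\beta_n)\,v_n,\tag{3.1}$$
so the iterates stay in $K$. Put $s_n=\|x_n-q\|^2$ and $\kappa=1-b/(2\alpha)>0$. Since $\langle Aq,z_n-q\rangle\ge0$, inequality (2.3) with $u=q$ gives
$$s_n-\|z_n-q\|^2=\|x_n-z_n\|^2+2\langle x_n-z_n,z_n-q\rangle\ge\kappa\|x_n-z_n\|^2.$$
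Since $Tq=\{q\}$, we also have $\|v_n-q\|\le d_H(Tz_n,Tq)\le\|z_n-q\|$. Thus
$$\|v_n-q\|^2\le\|z_n-q\|^2\le s_n-\kappa\|x_n-z_n\|^2.\tag{3.2}$$
Apply (2.2) to (3.1), insert (3.2), and drop the term $-\alpha_n\lambda_n\|x_n-x_{n+1}\|^2$. The result is
$$s_{n+1}\le(1-t_n)s_n+t_n\big(\|q\|^2-e_n\big),\qquad e_n:=\|x_{n+1}\|^2+\frac{r_n}{t_n},\tag{3.3}$$
where
$$r_n:=(1-\alpha_n)\Big[\kappa\|x_n-z_n\|^2+\beta_n\|z_n-x_{n+1}\|^2+(1-\beta_n)\|v_n-x_{n+1}\|^2\Big].$$

**Claim: $\liminf_{n\to\infty} e_n\ge\|q\|^2$.** Otherwise $e_n\le\rho^2$ along a subsequence, for some $0\le\rho<\|q\|$. All limits in this paragraph are taken along that subsequence. Since $\|x_{n+1}\|\le\rho$, we may assume that $x_{n+1}\rightharpoonup w\in K$ with $\|w\|\le\rho$. Since $r_n\le\rho^2t_n\to0$, conditions (i) and (ii) give
$$x_n-z_n\to0,\qquad z_n-x_{n+1}\to0,\qquad v_n-x_{n+1}\to0.$$
Hence $z_n\rightharpoonup w$ and $d(z_n,Tz_n)\le\|z_n-v_n\|\to0$, so $w\in F(T)$. Next, pass to the limit in (2.3) with $x=x_n$, $z=z_n$ and $\theta=\theta_n\ge a$. This gives $\langle Au,w-u\rangle\le0$ for every $u\in K$, so $w\in VI(K,A)$ by Lemma 2.1. Thus $w\in G$ and $\|w\|<\|q\|$, contrary to the choice of $q$.

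**Conclusion.** Let $\varepsilon>0$. By the claim and (3.3), there is $N$ such that $s_{n+1}-\varepsilon\le(1-t_n)(s_n-\varepsilon)$ for all $n\ge N$. Therefore
$$s_{n+1}-\varepsilon\le(s_N-\varepsilon)\prod_{k=N}^{n}(1-t_k)\longrightarrow0,$$
because $\sum t_k=\infty$. As $\varepsilon$ is arbitrary, $x_n\to q$. By (3.2), $z_n\to q$ as well. □

**Corollary 3.2.** *Theorem 1.1 holds. It remains true when the cone $K$ is replaced by the closed unit ball of $H$, as in [11, Corollary 3.4].*

*Proof.* A nonempty closed cone contains $0$, and so does the ball. The assumption $\alpha_n\to0$ gives both (i) and $t_n\to0$. The remaining hypotheses of Theorem 3.1 are among those of Theorem 1.1. □

## 4. The Application

As in [11], the theorem applies to convex minimization with a fixed point constraint. We take the objective function to be defined on the whole space, which is the setting of the following result.

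**Lemma 4.1** (Baillon and Haddad [2]). *If $f:H\to\mathbb R$ is convex and Fréchet differentiable and $\nabla f$ is $\frac1\alpha$-Lipschitz continuous, then $\nabla f$ is $\alpha$-inverse strongly monotone.*

**Theorem 4.2.** *Let $f$ be as in Lemma 4.1, and let $K\subset H$ be closed and convex with $0\in K$. Let $T:K\to CB(K)$ be quasi-nonexpansive with $I-T$ demiclosed at the origin. Suppose that $G:=F(T)\cap\operatorname{argmin}_Kf\ne\emptyset$ and that $Tp=\{p\}$ for $p\in G$. If the parameters are as in Theorem 3.1, then the sequences $\{x_n\}$ and $\{z_n\}$ given by (1.1) with $A=\nabla f$ converge strongly to the point of $G$ of least norm.*

*Proof.* Since $f$ is convex and differentiable, $\operatorname{argmin}_Kf=VI(K,\nabla f)$. Now apply Lemma 4.1 and Theorem 3.1. □
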